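# On a short proof of the consistency of kernel density and mode estimates for mixing random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Younso's theorem on the almost sure uniform convergence over $\mathbb R^d$ of the centered kernel density estimator, for polynomially $\alpha$-mixing random fields with a bounded density. The proof reduces the problem to finitely many cell counts and uses no blocks, coupling or covariance estimates. Younso's results on the gradient and the mode are also recovered, under the same or weaker regularity and bandwidth assumptions. The original bandwidth conditions are read with positive denominators in their exponents, and an example shows that the original statements are false without this convention.

**Keywords** Random field · Density · Mode · Kernel estimate · Histogram · Consistency.

## 1 Introduction

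Kernel estimation of a density and of its mode has been studied extensively since [11]. For random fields, see for example [14], [4] and [7]. For recent work on dependent sequences, see [1] and [10]. The main theorem of Younso [16, Theorem 1] extends the uniform convergence obtained in [4] from a compact set to all of $\mathbb R^d$. The strong consistency of the mode estimate and its rate are then built on it.

The proof in [16] separates a growing ball from its complement. The ball is handled by a covering argument taken from earlier work. The complement requires moment bounds, a block decomposition, the coupling lemma of [4] and estimates of near and distant covariances.

Our aim is to remove these steps. We replace the kernel estimate by a histogram and pool its cells of small probability, which leaves finitely many sets whatever the tails of the density. We then count the visits to each set along sparse sublattices, where the count can be compared directly with a binomial variable. This needs no assumption on moments or joint densities. The rates for the gradient and the mode come from the same comparison, now applied to the usual blocks of [4]. The only non-elementary result quoted is Bernstein's inequality for independent variables.

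Several ingredients are known. Approximation of kernels by step functions is classical for independent data, see [6] and [15]. Splitting a dependent sum into residue classes goes back to [8]. Inequalities like our Lemma 1 are usually obtained by coupling, see [4], [5] and [12, Chapter 6]. We prove it by the replacement method of [9], which [7] used in place of coupling to obtain asymptotic normality of the kernel estimator. The last step in the proof of Theorem 4 is a standard perturbation argument, see [2], and is related to the argument of [13] followed in [16]. The contribution here is the short route obtained by combining these ideas.

## 2 Kernel estimates for the density and the mode

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathbb R^d$, marginal law $\mu$ and density $f$. It is observed on the box $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites. As in [16], $\mathbf n\to\infty$ means that $\min_k n_k\to\infty$ while the ratios $n_k/n_l$ stay below a fixed constant.

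The kernel $K$ is a bounded symmetric probability density, and the bandwidth satisfies $0<b_{\mathbf n}\to0$. Put
$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b_{\mathbf n}^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}{b_{\mathbf n}}\Big),\qquad \psi_{\mathbf n}=\Big(\frac{\log\hat{\mathbf n}}{\hat{\mathbf n}b_{\mathbf n}^{d+2}}\Big)^{1/2}.$$
The mode $\boldsymbol m$ of $f$ is estimated by any maximizer $\hat{\boldsymbol m}_{\mathbf n}$ of $f_{\mathbf n}$, over $\mathbb R^d$ or over a compact set, as specified below.

## 3 General assumptions

For $E\subset\mathbb Z^N$, let $\mathcal B(E)=\sigma(X_{\mathbf i}:\mathbf i\in E)$. We assume throughout that there are $L,\theta>0$ and $\xi\ge0$ such that
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le L(|E|+|E'|)^\xi\operatorname{dist}(E,E')^{-\theta}\tag{1}$$
for all disjoint finite sets $E,E'$ and all $A\in\mathcal B(E)$, $B\in\mathcal B(E')$. This is the mixing condition (3)–(4) of [16]. Each theorem specifies which of the following assumptions it uses.

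- **A1.** $K$ is continuous and $\sup_x\|x\|^{d+1}K(x)<\infty$.
- **A2.** For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density $f_{\mathbf i,\mathbf j}$, and $|f_{\mathbf i,\mathbf j}(u,v)-f(u)f(v)|$ is bounded uniformly in $\mathbf i,\mathbf j,u,v$.
- **A3.** $K$ is differentiable, and each $\partial_kK$ is bounded, integrable and Lipschitz.
- **A4.** $f$ is three times differentiable with bounded partial derivatives of orders one to three, and $\int\|x\|^2K(x)\,dx<\infty$.
- **A5.** $\boldsymbol m$ is the unique maximizer of $f$, and $\nabla^2f(\boldsymbol m)$ is negative definite.

All of these follow from the standing assumptions of [16]. In its labels, A1 follows from H4–H5, A2 is H2, A3 is H′4–H′5, A4 is H′1 with H′7, and A5 is H′3 with unimodality.

## 4 Main results

### 4.1 Almost sure uniform convergence of the density estimator

**Theorem 1** *Suppose that $f$ is bounded, that A1 holds and that $\theta>N(\xi+2)$. If $\hat{\mathbf n}b_{\mathbf n}^\gamma\ge1$ for all large $\mathbf n$, for some*
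$$\gamma>\gamma_1:=\frac{d(\theta+N)}{\theta-N(\xi+2)},$$
*then, as $\mathbf n\to\infty$,*
$$\sup_{x\in\mathbb R^d}|f_{\mathbf n}(x)-\mathbb Ef_{\mathbf n}(x)|\longrightarrow0\quad a.s.$$

This contains Theorem 1 of [16]. Condition (8) there requires that $\hat{\mathbf n}b_{\mathbf n}^{\theta_1^*}$, divided by positive powers of logarithms, tend to infinity, where
$$\theta_1^*=\frac{d(\theta+4N(d+1))}{\theta-2N(\xi+1)}$$
and the denominator is understood to be positive (see Section 5). Compared with $\gamma_1$, this fraction has a larger numerator and no larger denominator, so we may take $\gamma=\theta_1^*$. Assumptions H1–H3 of [16] and the Lipschitz condition on $K$ are not needed.

### 4.2 Strong consistency and rate of the kernel mode estimator

**Theorem 2** *In addition to the assumptions of Theorem 1, suppose that $f$ is continuous at $\boldsymbol m$ and that $\sup_{\|x-\boldsymbol m\|>\delta}f(x)<f(\boldsymbol m)$ for every $\delta>0$. If $\hat{\boldsymbol m}_{\mathbf n}$ maximizes $f_{\mathbf n}$ over $\mathbb R^d$, then $\hat{\boldsymbol m}_{\mathbf n}\to\boldsymbol m$ a.s.*

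**Theorem 3** *Suppose that $f$ is bounded, that A2–A3 hold and that $\theta>N(d+3+2\xi)$. If $\hat{\mathbf n}b_{\mathbf n}^\gamma\ge1$ for all large $\mathbf n$, for some*
$$\gamma>\gamma_2:=\frac{d(\theta+N(d+3))}{\theta-N(d+3+2\xi)},$$
*then, for every compact $D\subset\mathbb R^d$,*
$$\sup_{x\in D}\|\nabla f_{\mathbf n}(x)-\mathbb E\nabla f_{\mathbf n}(x)\|=O(\psi_{\mathbf n})\quad a.s.$$

**Theorem 4** *In addition to the assumptions of Theorem 3, suppose that A4–A5 hold and that $\hat{\mathbf n}b_{\mathbf n}^{d+6}=O(\log\hat{\mathbf n})$. If $\hat{\boldsymbol m}_{\mathbf n}$ maximizes $f_{\mathbf n}$ over a compact set $D$ containing $\boldsymbol m$, then*
$$\|\hat{\boldsymbol m}_{\mathbf n}-\boldsymbol m\|=O(\psi_{\mathbf n})\quad a.s.$$

These contain Theorems 4, 5 and 6 of [16], respectively. For the last two, again with positive denominators, each of conditions (14) and (16) of [16] implies $\hat{\mathbf n}b_{\mathbf n}^{\theta_3^*}\ge1$ for large $\mathbf n$, where
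$$\theta_3^*=\frac{(d+2)\theta+Nd(d+1)}{\theta-N(d+3+2\xi)}=\gamma_2+\frac{2(\theta-Nd)}{\theta-N(d+3+2\xi)}>\gamma_2 .$$

## 5 Discussion on the range of $\theta$

The statements in [16] display only the restriction $\theta>2N$. For $\xi=0$ this is exactly the positivity of the denominator of $\theta_1^*$. In general positivity has to be understood, since negative $\theta_1^*$ and $\theta_3^*$ make conditions (8), (14) and (16) of [16] hold automatically. The following example shows that all four statements are false if $\theta>2N$ is the only restriction. It is not used in the proofs, and we do not claim that our thresholds are optimal.

*Construction.* Take $N=1$, $d=96$, $b_n=n^{-1/100}$ and $\Lambda=[0,1)^d$. Let $f$ and $K$ be smooth and compactly supported, with $K(0)>0$. Let $f$ be unimodal, satisfy A5 and equal a positive constant on $\Lambda$, so that $\boldsymbol m\notin\overline\Lambda$. For $i\in\mathbb Z$, take independent variables $Z_i$ with density $f$, $U_i$ uniform on $\Lambda$, $\zeta_i$ uniform on $[0,1]$, and $T_i$ with $\mathbb P(T_i>t)=t^{-4}$ for $t\ge1$.

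Let $J=J(i)$ index the longest of the finitely many intervals $[j,j+T_j)$ containing $i$. Call $i$ marked if $\zeta_i\le T_J^{-4/5}$. Put
$$X_i=U_J+T_J^{-9/(2d)}Z_i \pmod 1$$
if $i$ is marked and $Z_i\in\Lambda$, and put $X_i=Z_i$ otherwise. This sequence is stationary with density $f$.

*The assumptions hold.* Given all the $T_j$ and $\zeta_j$, two observations are independent unless both sites are marked and have the same $J$. In that case their joint density is at most $CT_J^{9/2}$. Hence
$$f_{i,k}\le C+C\,\mathbb ET_{J(i)}^{9/2-8/5}\le C+C\,\mathbb E\big[(T_0+1)T_0^{2.9}\big]<\infty,$$
which gives A2. Outside an event of probability $O(t^{-3})$, $X_i$ equals a function of the variables indexed by $(i-t,i]$. So (1) holds with $\theta=3$ and any $\xi\ge1$. Take $\xi=2$. Then $\theta_1^*,\theta_3^*<0$, $nb_n^{d+2}=n^{1/50}$ and $nb_n^{d+6}=n^{-1/50}$, so all the displayed hypotheses of [16] hold.

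*The conclusions fail.* The intervals containing $0$ or $n$ have lengths bounded in probability. Hence, with probability tending to one, the longest interval meeting $\{1,\dots,n\}$ lies in $[1,n]$ and has length $T\ge n^{2/9}$. Given the $T_j$, the number of its modified sites is binomial with mean at least $cT^{1/5}\ge cn^{2/45}$. Their values lie, modulo 1, in a cube of side at most $n^{-1/d}=o(b_n)$. As $nb_n^d=n^{1/25}=o(n^{2/45})$, we get $\sup_\Lambda f_n\to\infty$ in probability, although $\mathbb Ef_n$ is bounded.

At distance more than $Cb_n$ from $\Lambda$, $f_n$ equals the estimator built from the independent $Z_i$, which stays bounded by Theorem 1. So $\hat{\boldsymbol m}_n$ approaches $\Lambda$ in probability, and does not converge to $\boldsymbol m$. The gradient rate fails too, since it would give the mode rate by the proof of Theorem 4.

## 6 Proofs

Write $n=\hat{\mathbf n}$, $b=b_{\mathbf n}$ and $a=\theta/N$. We take $\mathbf n$ large, and $c,C$ denote positive constants independent of $\mathbf n$. Since the ratios $n_k/n_l$ are bounded, $p^N=o(n)$ implies $p\le\min_kn_k$ eventually. Also, $\sum_{\mathbf n}\hat{\mathbf n}^{-s}=(\sum_{k\ge1}k^{-s})^N<\infty$ for $s>1$. The Borel–Cantelli lemma therefore applies to probabilities bounded by $n^{-s}$ times a power of $\log n$.

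Bernstein's inequality (see [3, Chapter 2]) states that a sum of independent centered variables, bounded in absolute value by $M$ and of total variance at most $\sigma^2$, exceeds $t>0$ with probability at most $\exp\{-t^2/(2\sigma^2+2Mt/3)\}$. We use it through the following lemma, which is proved at the end of the section.

**Lemma 1** *Let $E_1,\dots,E_r\subset\mathcal I_{\mathbf n}$ be at mutual distances at least $p\ge1$. Let $V_j$ be centered and $\mathcal B(E_j)$-measurable, with $|V_j|\le M$ and $\sum_j\operatorname{var}V_j\le\sigma^2$. Then, for $t>0$,*
$$\mathbb P\Big(\Big|\sum_{j=1}^rV_j\Big|\ge2t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+Mt}\Big)+\frac{4LrM}{t}\,n^\xi p^{-\theta}.$$

**Proof of Theorem 1**

*Step 1: reduction to a histogram.* Fix $\delta\in(0,1]$ and partition $\mathbb R^d$ into cubes $Q$ of side $\delta b$ and volume $v=(\delta b)^d$. For a probability measure $\nu$, let $h_\nu$ be the function equal to $\nu(Q)/v$ on each $Q$. Put
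$$K_b(x)=b^{-d}K(x/b),\qquad\omega_\delta(u)=\sup_{\|z\|\le\delta\sqrt d}|K(u+z)-K(u)|.$$
If $y,z$ belong to the same cube, then $|K_b(x-y)-K_b(x-z)|\le b^{-d}\omega_\delta((x-z)/b)$. Integrating against $\nu(dy)\,dz/v$ on $Q\times Q$ and summing over $Q$ gives
$$\|K_b*\nu-K_b*h_\nu\|_\infty\le\|h_\nu\|_\infty\int\omega_\delta .$$
Apply this to $\mu$ and to the empirical measure $\mu_{\mathbf n}$, and set $\Delta_{\mathbf n}=\|h_{\mu_{\mathbf n}}-h_\mu\|_\infty$. Since $f_{\mathbf n}=K_b*\mu_{\mathbf n}$, $\mathbb Ef_{\mathbf n}=K_b*\mu$ and $\|h_\mu\|_\infty\le\|f\|_\infty$, we obtain
$$\|f_{\mathbf n}-\mathbb Ef_{\mathbf n}\|_\infty\le\Delta_{\mathbf n}+(2\|f\|_\infty+\Delta_{\mathbf n})\int\omega_\delta .$$
By A1, $\omega_\delta\to0$ pointwise as $\delta\to0$, and $\omega_\delta(u)\le C(1+\|u\|)^{-d-1}$ uniformly in $\delta$. Thus $\int\omega_\delta\to0$. Letting $\delta\to0$ along a sequence, we see that it suffices to prove $\Delta_{\mathbf n}\to0$ a.s. for each fixed $\delta$.

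*Step 2: reduction to finitely many sets.* Fix $\epsilon>0$ and put $w=\epsilon v$. Each cube with $\mu(Q)>w$ forms a group by itself. List the other cubes and pool them in order, closing a group as soon as its mass exceeds $w$. Any cubes left over, possibly infinitely many, form a last group of mass at most $w$.

There are at most $1+1/w\le Cb^{-d}$ groups. The pooled groups have mass at most $2w$, and every group has mass at most $Cb^d$. Suppose that $|\mu_{\mathbf n}(A)-\mu(A)|\le w$ for every group $A$. Then, for a pooled cube $Q$, both $\mu_{\mathbf n}(Q)$ and $\mu(Q)$ lie in $[0,3w]$, and so $\Delta_{\mathbf n}\le3\epsilon$. Hence
$$\mathbb P(\Delta_{\mathbf n}>3\epsilon)\le\sum_A\mathbb P\big(|\mu_{\mathbf n}(A)-\mu(A)|>w\big).\tag{2}$$

*Step 3: counting on sublattices.* Let $p=\lfloor(nb^d/\log^2n)^{1/N}\rfloor$, which tends to infinity because $\gamma>d$. Split $\mathcal I_{\mathbf n}$ into its $p^N$ residue classes modulo $p$. The sites of a class are at mutual distances at least $p$, and their number $r$ satisfies
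$$r\ge\prod_k\lfloor n_k/p\rfloor\ge n/(2p)^N\ge cb^{-d}\log^2n.$$
Apply Lemma 1 to the variables $\mathbb I_A(X_{\mathbf i})-\mu(A)$ of one class, with single sites as the $E_j$, $M=1$, $\sigma^2=Crb^d$ and $2t=rw$. The frequency of $A$ in that class differs from $\mu(A)$ by more than $w$ with probability at most
$$2e^{-c\log^2n}+Cb^{-d}n^\xi p^{-\theta}.$$
Now $\mu_{\mathbf n}(A)$ is a weighted average of these frequencies, and there are at most $Cb^{-d}p^N\le Cn$ pairs of a group and a class. By (2) and $b\ge n^{-1/\gamma}$,
$$\mathbb P(\Delta_{\mathbf n}>3\epsilon)\le Cne^{-c\log^2n}+C(\log n)^{2a}\,n^{1+\xi-a+d(a+1)/\gamma}.$$
The last exponent is less than $-1$ precisely because $\gamma>\gamma_1$. Since $\epsilon$ is arbitrary, the Borel–Cantelli lemma gives $\Delta_{\mathbf n}\to0$ a.s. □

**Proof of Theorem 2** We have $\mathbb Ef_{\mathbf n}(x)=\int K(u)f(x-bu)\,du$. Thus $\mathbb Ef_{\mathbf n}(\boldsymbol m)\to f(\boldsymbol m)$ by dominated convergence. For $\delta>0$,
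$$\sup_{\|x-\boldsymbol m\|>\delta}\mathbb Ef_{\mathbf n}(x)\le\sup_{\|y-\boldsymbol m\|>\delta/2}f(y)+\|f\|_\infty\int_{\|u\|>\delta/(2b)}K(u)\,du,$$
and the limit of the right side is less than $f(\boldsymbol m)$. By Theorem 1, almost surely $\sup_{\|x-\boldsymbol m\|>\delta}f_{\mathbf n}(x)<f_{\mathbf n}(\boldsymbol m)$ for large $\mathbf n$. This forces $\|\hat{\boldsymbol m}_{\mathbf n}-\boldsymbol m\|\le\delta$. □

**Proof of Theorem 3** Let $G$ be one of the partial derivatives of $K$, and put
$$Y_{\mathbf i}(x)=G\Big(\frac{x-X_{\mathbf i}}b\Big)-\mathbb EG\Big(\frac{x-X_{\mathbf i}}b\Big),\qquad S(x)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Y_{\mathbf i}(x),\qquad\rho=\Big(\frac{\log n}{nb^d}\Big)^{1/2}.$$
Since $\rho=b\psi_{\mathbf n}$, we must show that $\sup_D|S|=O(nb^d\rho)$ a.s. Note that $\rho\to0$, because $\gamma>d$.

By A3 and the boundedness of $f$, $\operatorname{var}Y_{\mathbf i}\le Cb^d$. For $\mathbf i\ne\mathbf j$, A2 gives $|\operatorname{cov}(Y_{\mathbf i},Y_{\mathbf j})|\le Cb^{2d}$. The same quantity is at most $C\|\mathbf i-\mathbf j\|^{-\theta}$, by (1), the boundedness of $G$ and the identity
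$$\operatorname{cov}(Y,Y')=\iint\operatorname{cov}(\mathbb I_{\{Y>y\}},\mathbb I_{\{Y'>y'\}})\,dy\,dy'.$$
The geometric mean of these two bounds is $Cb^d\|\mathbf i-\mathbf j\|^{-\theta/2}$, which is summable in $\mathbf j$ since $\theta>2N$. Therefore, uniformly in $x$ and in the finite set $E$,
$$\operatorname{var}\sum_{\mathbf i\in E}Y_{\mathbf i}(x)\le C|E|b^d.\tag{3}$$

Let $p=\lfloor\rho^{-1/N}\rfloor$. Cut $\mathcal I_{\mathbf n}$ into its nonempty intersections with the cubes $\prod_k(j_kp,(j_k+1)p]$, and sort these blocks into $2^N$ classes by the parities of $j_1,\dots,j_N$. There are at most $2^Nn/p^N$ blocks, and those of one class are at mutual distances at least $p$.

Apply Lemma 1 to the block sums of each class. We may take $M=2\|G\|_\infty p^N\le C/\rho$, so that $rM\le Cn$, and $\sigma^2=Cnb^d$ by (3). With $t=\eta nb^d\rho$ and $\eta\ge1$, this yields
$$\mathbb P(|S(x)|\ge2^{N+1}t)\le Cn^{-c\eta}+Cn^\xi\rho^{a-1}b^{-d},\tag{4}$$
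where $c$ and $C$ do not depend on $x$ or $\eta$.

The function $S$ is Lipschitz with constant $Cn/b$. It is therefore enough to control $S$ on a net of $D$ of mesh $b^{d+1}\rho$, which can be chosen with at most $C(b^{d+1}\rho)^{-d}$ points. This number is bounded by a power of $n$. For large $\eta$, the first terms in (4) thus add up over the net to $O(n^{-2})$. With $q=(a-d-1)/2$, the second terms add up to at most
$$Cn^\xi\rho^{2q}b^{-d(d+2)}\le C(\log n)^q\,n^{\xi-q+d(a+d+3)/(2\gamma)}.$$
The last exponent is less than $-1$ precisely because $\gamma>\gamma_2$. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 4** Differentiating $\mathbb Ef_{\mathbf n}$ under the integral sign gives $\mathbb E\nabla f_{\mathbf n}(x)=\int K(u)\nabla f(x-bu)\,du$. By Taylor's formula, A4 and the symmetry of $K$, this equals $\nabla f(x)+O(b^2)$ uniformly in $x$. The bandwidth assumption gives $b^2=O(\psi_{\mathbf n})$. Theorem 3, applied to a closed ball $B\supset D$, then shows that
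$$R_{\mathbf n}:=\sup_B\|\nabla f_{\mathbf n}-\nabla f\|=O(\psi_{\mathbf n})\quad a.s.$$
By A5 there is $c>0$ such that $f(\boldsymbol m)-f(x)\ge c\|x-\boldsymbol m\|^2$ on all of $D$. This follows from Taylor's formula near $\boldsymbol m$ and from compactness elsewhere. Since $f_{\mathbf n}(\hat{\boldsymbol m}_{\mathbf n})\ge f_{\mathbf n}(\boldsymbol m)$,
$$c\|\hat{\boldsymbol m}_{\mathbf n}-\boldsymbol m\|^2\le f(\boldsymbol m)-f(\hat{\boldsymbol m}_{\mathbf n})\le(f_{\mathbf n}-f)(\hat{\boldsymbol m}_{\mathbf n})-(f_{\mathbf n}-f)(\boldsymbol m)\le R_{\mathbf n}\|\hat{\boldsymbol m}_{\mathbf n}-\boldsymbol m\|.$$
Hence $\|\hat{\boldsymbol m}_{\mathbf n}-\boldsymbol m\|\le R_{\mathbf n}/c$. □

**Proof of Lemma 1** Let $V_1^*,\dots,V_r^*$ be independent of each other and of the field, with $V_j^*$ distributed as $V_j$. Let $\phi$ be the continuous function that is $0$ on $(-\infty,t]$, linear on $[t,2t]$ and $1$ on $[2t,\infty)$. Put $W_j=\sum_{l<j}V_l+\sum_{l>j}V_l^*$. Then
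$$\phi(W_j+V_j)-\phi(W_j+V_j^*)=\frac1t\int_{-M}^M\mathbb I_{\{t<W_j+y<2t\}}\big(\mathbb I_{\{V_j>y\}}-\mathbb I_{\{V_j^*>y\}}\big)\,dy .$$
Fix $y$ and the values of $V_l^*$ for $l>j$. The first indicator is then that of an event $A\in\mathcal B(E_1\cup\dots\cup E_{j-1})$. With $B=\{V_j>y\}\in\mathcal B(E_j)$, the integrand has mean $\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)$, which is at most $Ln^\xi p^{-\theta}$ by (1).

Take expectations and sum over $j$. The left sides telescope to $\mathbb E\phi(\sum_jV_j)-\mathbb E\phi(\sum_jV_j^*)$, so
$$\mathbb P\Big(\sum_jV_j\ge2t\Big)\le\mathbb E\phi\Big(\sum_jV_j\Big)\le\mathbb P\Big(\sum_jV_j^*>t\Big)+\frac{2LrM}t\,n^\xi p^{-\theta}.$$
Bernstein's inequality bounds the last probability. Adding the same estimate for the variables $-V_j$ proves the lemma. □
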